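# The Price of Stable Restarts in Low-Rank Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far merge-and-restart fine-tuning can exploit low intrinsic rank when its updates must be stable. We study the loss $\|W-M\|_F^2$ on $n\times n$ matrices, with adapters of rank $r$ and targets of rank at most $k$, where $r<k\le n$. Restarts based on the truncated SVD, as in the PESO framework of Lou, Ye and Chen, fit the target in $\lceil k/r\rceil$ rounds, but they are discontinuous in $M$. Suppose instead that every merged update is $1$-Lipschitz in $M$ and no larger than $M$ in spectral norm. We prove that the number of restarts a randomized scheme needs to reach relative loss $\varepsilon\in[0,1/2]$ with probability $3/4$ is

$$\Theta\Big(\tfrac1r\min\big\{\sqrt{nk\log(1/\varepsilon)},\ k\sqrt{n/r},\ n\big\}\Big).$$

In particular, an exact stable fit costs the full factor $n/r$ once $k\ge\sqrt{nr}$. At constant accuracy we obtain the sharp trade-off for every Lipschitz constant $\Lambda\ge1$, and the lower bound extends to discontinuous schemes through their average sensitivity.

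## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) trains an increment of rank at most $r$. To reach increments of higher rank, one can merge the adapter into the weights and start a new one. After $S$ such restarts the increment is

$$W=R_1+\dots+R_S,\qquad \operatorname{rank}R_s\le r. \tag{1}$$

Lou, Ye and Chen (2025) organize these methods into a framework called PESO. Their algorithm PESO-LoRA-R initializes each adapter from the top-$r$ SVD of the full gradient. For $n\times n$ weights, their convergence bound carries the factor $1/\rho=n/r$, where $\rho$ is the fraction of the squared gradient norm that a restart is guaranteed to capture.

The premise of PESO is that the desired increment has low intrinsic dimension, so one hopes to replace $n$ by its rank $k$. This is possible on the test problem of that paper,

$$\ell_M(W)=\|W-M\|_F^2,\qquad \operatorname{rank}M\le k, \tag{2}$$

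whose instance there is a multiple of a projection of rank $r+1$. With exact gradients and step size $1/2$, SVD restarts solve (2) in $\lceil k/r\rceil$ rounds.

However, the truncated SVD is discontinuous at this very instance, because the nonzero singular values are tied. Stability matters in two parts of PESO. Its stochastic analysis assumes that gradient noise barely biases the restart (their Assumption 4), and its implementation smooths the restarted subspaces (their Appendix D). This raises a question:

> *How much of the factor $n/r$ can low intrinsic rank remove, if the updates must depend stably on the task?*

**Contributions.** We call a scheme $\Lambda$-stable if, for each random seed, every $R_s$ is $\Lambda$-Lipschitz in $M$ and has spectral norm at most $\Lambda\|M\|$. Our results concern (2) with $r<k\le n$ and success probability $3/4$.

**I. Lower Bounds.** A $\Lambda$-stable scheme needs $\Omega(\sqrt{nk}/(\Lambda r))$ restarts to halve the loss. For $\Lambda=1$ this is the geometric mean of $k/r$ and $n/r$. Reaching relative loss $\varepsilon$ multiplies the bound by $\sqrt{\min\{\log(1/\varepsilon),k/r,n/k\}}$. The scheme may know $M$ and use unlimited computation.

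**II. A Matching Algorithm.** We construct a randomized stable scheme that attains these bounds for $\Lambda=1$ at every accuracy $\varepsilon\le1/2$, including $\varepsilon=0$. For halving the loss, the complexity is $\Theta(k/r+\sqrt{nk}/(\Lambda r))$ for every $\Lambda\ge1$.

**III. Consequences for PESO.** On rotations of the rank-$(r+1)$ example, $1$-stability raises the number of restarts from two to $\Theta(\sqrt{n/r})$. We also consider deterministic restart maps that do not increase the spectral norm and whose bias is at most a constant times the noise level. On rank-$k$ gradients, such a map has $\rho=O(r\log(2n/k)/\sqrt{nk})$.

**Related Work.** Merging low-rank updates goes back to ReLoRA (Lialin et al., 2023) and Chain of LoRA (Xia et al., 2024). GaLore (Zhao et al., 2024) selects its subspaces by SVD. He et al. (2024) show that noise can make this selection fail, and they and Malinovsky et al. (2024) prove convergence with random subspaces. The lower bounds we know for representations of the form (1) count ranks (Li et al., 2026; Peng et al., 2026). On (2), rank counting gives at most $\lceil k/r\rceil$, with no dependence on $n$.

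Trade-offs between stability and convergence are studied by Chen et al. (2018) for full-parameter methods. Woodruff and Zhou (2026) bound how much a near-optimal low-rank subspace must change along a data stream. Those results do not concern splitting a target into updates of smaller rank.

The closest mathematical antecedents are Milman's (1971) concentration proof of Dvoretzky's theorem and the study of continuous fields of forms over Grassmannians (Burago et al., 2010; Dol'nikov and Karasev, 2011). Our constant-accuracy lower bound adapts Milman's argument to a field of degenerate seminorms. The dependence on $\varepsilon$ comes from a Poincaré inequality weighted by rank, applied at many scales. Our algorithm borrows the sketch-and-solve idea of randomized linear algebra (Halko et al., 2011).

## 2 A Framework for Stable Restarts

In this section we define the schemes and fix notation. We write $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide only absolute constants. Throughout, $1\le r<k\le n$ and $\Lambda\ge1$.

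### 2.1 Restart Schemes

Start from $W=0$. The first gradient of (2) reveals $M$. Whatever subspace rule and inner optimizer are used, each merged adapter is then a function of $M$ and of the random seed.

**Definition.** A *scheme* with $S$ restarts consists of Borel maps $R_1,\dots,R_S$ from $\mathbb R^{n\times n}$ to the matrices of rank at most $r$, each bounded on bounded sets. The maps may depend on a common seed independent of $M$. The output is $W(M)=\sum_sR_s(M)$. The scheme is *$\Lambda$-stable* if, for every seed and all $s,M,M'$,

$$\|R_s(M)-R_s(M')\|_F\le\Lambda\|M-M'\|_F,\qquad \|R_s(M)\|\le\Lambda\|M\|. \tag{3}$$

Let $S^\star(\Lambda,\varepsilon)$ be the least $S$ for which some $\Lambda$-stable scheme satisfies

$$\mathbb P\big(\ell_M(W(M))\le\varepsilon\,\ell_M(0)\big)\ge\tfrac34\quad\text{for every $M$ of rank at most $k$.}$$

The value $\Lambda=1$ is the natural reference. A full gradient step of size $1/2$ produces the update $M$, which satisfies (3) with $\Lambda=1$. Copying $r$ rows of $M$ per restart is a $1$-stable scheme, so $S^\star\le\lceil n/r\rceil$.

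Accuracy enters our bounds through

$$J:=\min\{\log(1/\varepsilon),\,k/r\},\qquad \log(1/0):=\infty .$$

### 2.2 Spectral Bands

For a matrix $X$ with SVD $\sum_i\sigma_iu_iv_i^\top$ and a function $f$ on $[0,\infty)$, put

$$f(X):=\sum_if(\sigma_i)u_iv_i^\top\quad(\text{when }f(0)=0),\qquad f[X]:=f\big((XX^\top)^{1/2}\big).$$

The second expression uses the usual calculus for symmetric matrices. We write $\operatorname{clip}_a(X)$ for $f(X)$ with $f(\sigma)=\min\{\sigma,a\}$.

For $j\in\mathbb Z$, let $\eta_j$ be the piecewise linear hat function that equals $1$ at $2^{-j}$ and vanishes outside $(2^{-j-1},2^{-j+1})$. Set

$$\phi_j(\sigma):=\sigma\eta_j(\sigma),\qquad \chi_j:=\eta_{j-1}+\eta_j+\eta_{j+1}.$$

Then $\sum_j\phi_j(\sigma)=\sigma$, and each $\phi_j$ is $3$-Lipschitz. The function $\chi_j$ is $2^{j+2}$-Lipschitz, equals $1$ on the support of $\phi_j$, and vanishes outside $(2^{-j-2},2^{-j+2})$.

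## 3 A Stable Algorithm from Spectral Bands

We now describe the scheme behind the upper bound. Assume $\Lambda\le\sqrt{n/k}$ and put $\mu:=\sqrt n/\Lambda\in[\sqrt k,\sqrt n]$. Assume also $\mu\sqrt{kJ}\le n$, since otherwise copying rows is good enough. Define

$$M_j:=\phi_j(M),\qquad \Pi_j:=\chi_j[M],\qquad x_j:=\min\{\|\Pi_j\|_F,\sqrt k\}.$$

Then $M=\sum_jM_j$ and $\Pi_jM_j=M_j$. The number $x_j^2$ is a continuous substitute for the rank of band $j$. With $\xi:=\sqrt{r/3}$, the weight

$$\beta_j:=\min\{1,(2x_j/\xi-1)_+\}$$

splits each band into a light part $(1-\beta_j)M_j$ and a heavy part $\beta_jM_j$.

Light parts fit in an adapter and can be packed together. A heavy part is spread over a window of restarts by random sketches. The window length is of order $\mu x_j/r$, and larger singular values are served first. This order keeps their windows insensitive to changes at much smaller scales.

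---

**Algorithm 1: Stable Band Restart**

**Require:** $M$, and absolute constants $K,\alpha,C_1,C_2$ fixed in Appendix D.

1. *Pack the light parts.* Put $t_j:=\xi^{-2}\sum_{i<j}\min\{x_i,\xi\}^2$. For $b=0,\dots,\lceil9k/r\rceil$, merge
$$L_b:=\sum_j(1-\beta_j)(1-|t_j-b|)_+\,M_j .$$

2. *Draw the seed.* Put $S_0:=\lceil C_1\mu\sqrt{kJ}/r\rceil$ and $S_1:=S_0+\lceil\alpha n/r\rceil$. Draw $Q_1,\dots,Q_{S_1}\in\mathbb R^{n\times r}$ with independent $N(0,1/n)$ entries. Stop if $\|[Q_1,\dots,Q_{S_1}]\|>C_2$.

3. *Assign windows.* Put $d_j:=\alpha\mu(x_j-\xi/4)_+/r$ and $T_j:=\sum_{i<j}d_i$. The window of band $j$ is $(T_j,T_{j+1})$.

4. *Sketch the heavy parts.* For each $j$ with $\beta_j>0$ and $T_j<S_0$, put
$$B_{j,s}:=\sqrt{\frac n{rd_j}}\;w\Big(\frac{s-T_j}{d_j}\Big)\operatorname{clip}_{Kx_j/\sqrt n}(\Pi_jQ_s),\qquad B_j:=[\,I-\Pi_j,\ B_{j,1},\dots,B_{j,S_1}],$$
where $w(t):=(\min\{1,3t,3-3t\})_+$.

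5. *Restart.* For $s=1,\dots,S_0$, if $s$ lies in the window of such a band $j$, merge
$$R_s:=\beta_j\,g[B_j]\,B_{j,s}B_{j,s}^\top M_j,\qquad g(\sigma):=1/\max\{\sigma^2,1/32\}.$$
Otherwise merge $0$.

---

The factor $g[B_j]$ removes the sketching error. If $H_j:=B_jB_j^\top\succeq I/32$, then $g[B_j]=H_j^{-1}$, and the updates of a completed window sum to

$$\beta_jH_j^{-1}\big(H_j-(I-\Pi_j)^2\big)M_j=\beta_jM_j. \tag{4}$$

## 4 Complexity Analysis

In this section we state the results. The proofs are in Appendices B–D.

**Theorem 4.1 (Restart complexity).** *Let $0\le\varepsilon\le1/2$ and $1\le\Lambda\le\sqrt{n/k}$. Then*

$$\frac{\min\{\sqrt{nkJ},\,n\}}{\Lambda r}\ \lesssim\ S^\star(\Lambda,\varepsilon)\ \lesssim\ \frac{\min\{\sqrt{nkJ}/\Lambda,\,n\}}{r}.$$

*The two sides agree when $\Lambda=1$, and for all such $\Lambda$ when $kJ\le n$.*

**Table 1.** Restart counts for (2), up to absolute constants.

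| Scheme | Goal | Restarts |
|---|---|---|
| Truncated SVD | exact fit | $k/r$ |
| Best $1$-stable | halve the loss | $\sqrt{nk}/r$ |
| Best $1$-stable | relative loss $\varepsilon$, with $\log2\le\log(1/\varepsilon)\le\min\{k/r,n/k\}$ | $\sqrt{nk\log(1/\varepsilon)}/r$ |
| Best $1$-stable | exact fit, $k\le\sqrt{nr}$ | $k\sqrt n/r^{3/2}$ |
| Best $1$-stable | exact fit, $k\ge\sqrt{nr}$ | $n/r$ |

Halving the loss on a rank-$k$ projection requires $Sr\ge k/2$, and $S^\star$ is nonincreasing in $\Lambda$. Together with Theorem 4.1, these two facts give the following.

**Corollary 1.** *For every $\Lambda\ge1$,*

$$S^\star(\Lambda,\tfrac12)\asymp\frac kr+\frac{\sqrt{nk}}{\Lambda r}.$$

*If $k=r+1$, then $S^\star(\Lambda,\varepsilon)\asymp1+\sqrt{n/r}/\Lambda$ for all $\varepsilon\in[0,1/2]$.*

At constant accuracy the lower bound needs neither continuity nor a worst-case target. Let $M$ be a uniformly random orthogonal projection of rank $k$. Define the *average sensitivity* of a map $R$ at scale $\delta$ by

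$$\Lambda_\delta(R):=\mathbb E\Big[\|R(M)\|+\frac1\delta\sup_{M'}\|R(M')-R(M)\|\Big].$$

The supremum is over rank-$k$ projections with $\|M'-M\|_F<\delta$, and the expectation includes the seed. Condition (3) implies $\Lambda_\delta(R_s)\le2\Lambda$.

**Theorem 4.2 (Average-case trade-off).** *For this random target, every scheme and every $0<\delta\le\sqrt{k/n}$ satisfy*

$$\mathbb E\Big(1-\frac{\ell_M(W(M))}{\ell_M(0)}\Big)_+\ \lesssim\ \frac r{\sqrt{nk}}\sum_{s=1}^S\Lambda_\delta(R_s).$$

Thus any scheme that halves the loss in $O(k/r)$ restarts has an update with average sensitivity $\Omega(\sqrt{n/k})$. This applies to exact SVD, randomized SVD and smoothed restarts alike.

The convergence proof of Lou et al. combines a capture constant $\rho$ with a bound on the bias of the restart map. Their Remark 1 motivates the bias bound by a rate proportional to the noise level. The next result limits how far $\rho$ can be improved on low-rank gradients by any deterministic map that has this rate uniformly.

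**Corollary 2.** *Let $R$ be a deterministic map on $\mathbb R^{n\times n}$ with $\operatorname{rank}R(G)\le r$ and $\|R(G)\|\le\|G\|$. Suppose that for every $G$ and every bounded mean-zero noise $N$,*

$$\|\mathbb ER(G+N)-R(G)\|_F\le\Lambda\,(\mathbb E\|N\|_F^2)^{1/2}.$$

*If $\langle R(G),G\rangle\ge\rho\|G\|_F^2$ for every $G$ of rank $k$, then $\rho\lesssim\Lambda r\log(2n/k)/\sqrt{nk}$.*

**Remark.** Randomness cannot be dropped from the upper bound in general, by a classical Euler class argument (see Burago et al., 2010, §4). Take $r=1$, $k=2$ and $S\le n-2$ deterministic continuous maps. For orthonormal $2$-frames $U$, the traceless symmetric parts of $U^\top R_s(UU^\top)U$ define sections of the square of the tautological line bundle over the oriented $2$-planes in $\mathbb R^n$. This space is a complex quadric of dimension $n-2$, so the sections have a common zero. There each $U^\top R_sU$ is singular with scalar symmetric part, and hence has trace zero. The loss on $M=UU^\top$ therefore does not decrease.

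## 5 Conclusions and Limitations

On the quadratic test problem, low intrinsic rank removes only part of the ambient dimension from the cost of $1$-stable restarts. The saving shrinks as the accuracy increases, and for an exact fit it disappears once $k\ge\sqrt{nr}$.

Our notion of stability is end to end, and the perturbation may depend on the seed. We do not rule out faster schemes that are stable only against noise independent of their seed, or whose sensitivity compounds over restarts. Algorithm 1 shows that the bounds are sharp on (2). It retains $M$ throughout and is not proposed as a memory-efficient optimizer. The sharp high-accuracy dependence on $\Lambda$ remains open when $kJ>n$ or $\Lambda>\sqrt{n/k}$.

## References

- F. Andersson, M. Carlsson, K.-M. Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. *Proc. AMS*, 2016.
- D. Burago, S. Ivanov, S. Tabachnikov. Topological aspects of the Dvoretzky theorem. *J. Topol. Anal.*, 2010. arXiv:0907.5041.
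- Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. Preprint, 2018.
- V. Dol'nikov, R. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *GAFA*, 2011. arXiv:1009.0392.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- Y. He et al. Subspace optimization for large language models with convergence guarantees. Preprint, 2024.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- X. Li, Z. Sha, C. Yang, D. Shi. A categorical atlas of parameter-efficient fine-tuning: Cones, orbits, and gauges. arXiv:2610.12728, 2026.
- V. Lialin et al. ReLoRA: High-rank training through low-rank updates. Preprint, 2023.
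- Y. Lou, Z. Ye, M. Chen. Parameter-efficient subspace optimization for LLM fine-tuning. arXiv:2512.02216, 2025.
- G. Malinovsky et al. Randomized asymmetric chain of LoRA. Preprint, 2024.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
- V. Milman. A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.*, 1971.
- H. Peng, H. Yu, X. Li, Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- D. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
- W. Xia, C. Qin, E. Hazan. Chain of LoRA: Efficient fine-tuning of language models via residual learning. Preprint, 2024.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

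## Appendix A. Standard Tools

Let $\mathrm{St}(n,h)$ be the set of $n\times h$ matrices with orthonormal columns, with the Frobenius metric and the uniform measure. We use five known facts.

**(F1)** If $f$ is $L$-Lipschitz, then $X\mapsto f(X)$ is $L$-Lipschitz and $X\mapsto f[X]$ is $\sqrt2L$-Lipschitz in Frobenius norm (cf. Andersson et al., 2016). Indeed, symmetric matrices $A,B$ with eigenpairs $(a_i,y_i)$ and $(b_l,z_l)$ satisfy
$$\|f(A)-f(B)\|_F^2=\sum_{i,l}(f(a_i)-f(b_l))^2\langle y_i,z_l\rangle^2$$
in the usual calculus. Apply this to symmetric dilations, with the odd and even extensions of $f$.

**(F2)** For $2\le h\le n/2$, an $L$-Lipschitz function $f$ on $\mathrm{St}(n,h)^2$ satisfies
$$\operatorname{Var}f\lesssim\frac1n\,\mathbb E\|\nabla f\|_F^2,\qquad \mathbb P(|f-\mathbb Ef|>t)\le2e^{-cnt^2/L^2}.$$
Both follow from the log-Sobolev inequality on $SO(n)$ (Meckes, 2019, Ch. 5).

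**(F3)** If $G,G'$ are independent standard Gaussians and $f$ is a bounded, locally Lipschitz map into a finite-dimensional normed space, then
$$\mathbb E\|f(G)-\mathbb Ef(G)\|\le\tfrac\pi2\,\mathbb E\|df(G)G'\|$$
(Pisier, 1986). The proof integrates along the arc $G\cos\theta+G'\sin\theta$. Hence $f$ need only be defined on an open set containing almost every such arc.

**(F4)** A standard Gaussian $n\times k$ matrix $G$ with $2\le k\le n/2$ has $\mathbb E[1/\sigma_{\min}(G)]\le2e/\sqrt n$. For a standard Gaussian $n\times r$ matrix $G$ and $\|\Pi\|\le1$,
$$\mathbb P(\|\Pi G\|>\|\Pi\|_F+\sqrt r+u)\le e^{-u^2/2}$$
(Halko et al., 2011, §10.1).

**(F5)** There are absolute constants $c_0,C_0>0$ with the following property. Let $\hat\Sigma$ be the sample covariance of $N\ge C_0(1+\operatorname{tr}\Sigma)$ independent centered Gaussian vectors with covariance $\Sigma\preceq I$. Then $\|\hat\Sigma-\Sigma\|\le1/4$ with probability at least $1-e^{-c_0N}$ (Koltchinskii and Lounici, 2017).

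## Appendix B. One Scale: Proofs of Theorem 4.2 and Corollary 2

An insensitive update must treat all directions in the range of $M$ almost equally. A rank-deficient update annihilates one of these directions, so it is small on all of them.

**Lemma B.1.** *Let $R$ be a deterministic map of a scheme, let $M=UU^\top$ with $U$ uniform on $\mathrm{St}(n,k)$, and let $0<\delta\le\sqrt{k/n}$. Then*

$$\mathbb E|\langle R(M),M\rangle|\lesssim r\sqrt{k/n}\,\Lambda_\delta(R).$$

*Proof.* Put $Y:=\|R(M)U\|$. Since $|\langle R(M),M\rangle|=|\operatorname{tr}U^\top R(M)U|\le rY$, it suffices to bound $\mathbb EY$. If $k>n/2$, then $\mathbb EY\le\Lambda_\delta(R)$ is enough. Assume $k\le n/2$.

Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^k$ with at most $9^k$ points. For $x\in\mathcal N$, put $f_x(U):=\|R(UU^\top)Ux\|$. Right rotations preserve both $UU^\top$ and the law of $U$, so all the $f_x$ have the same mean. The matrix $R(M)U$ has a nontrivial kernel. Hence one net point has $f_x\le Y/4$, while another has $f_x\ge3Y/4$. Therefore

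$$Y\le4\max_{x\in\mathcal N}|f_x-\mathbb Ef_x|. \tag{5}$$

We next regularize $f_x$. Put $\Omega(U):=\delta\|R(M)\|+\sup_{M'}\|R(M')-R(M)\|$. This function is bounded, and $\mathbb E\Omega=\delta\Lambda_\delta(R)$. If $\|U'-U\|_F<\delta/2$, then $|f_x(U')-f_x(U)|\le\Omega(U)$. With $b:=\delta/4$, define

$$m_U(t):=\sup_{\|U'-U\|_F<t}f_x(U'),\qquad \tilde f_x(U):=\frac1b\int_0^bm_U(t)\,dt.$$

Then $0\le\tilde f_x-f_x\le\Omega$. If $\|U'-U\|_F=u<b$, then $m_{U'}(t)\le m_U(t+u)$, so

$$\tilde f_x(U')-\tilde f_x(U)\le\frac1b\Big(\int_b^{b+u}m_U-\int_0^um_U\Big)\le\frac ub\,\Omega(U).$$

Thus $\tilde f_x$ is Lipschitz, with $\|\nabla\tilde f_x\|_F\le\Omega/b$ almost everywhere.

Write $U=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian. This map has differential of norm at most $1/\sigma_{\min}(G)$, and $U$ is independent of $G^\top G$. Rank-deficient matrices have codimension at least two, so (F3) applies to $(\tilde f_x)_{x\in\mathcal N}$ in the maximum norm. Given $G$, the derivatives in the direction $G'$ are at most $9^k$ centered Gaussians, each with standard deviation at most $\Omega(U)/(b\,\sigma_{\min}(G))$. Using (F4),

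$$\mathbb E\max_x|\tilde f_x-\mathbb E\tilde f_x|\lesssim\sqrt k\;\frac{\mathbb E\Omega}b\;\mathbb E\frac1{\sigma_{\min}(G)}\lesssim\sqrt{k/n}\,\Lambda_\delta(R).$$

Returning to $f_x$ adds at most $2\delta\Lambda_\delta(R)$. Now apply (5). ∎

*Proof of Theorem 4.2.* We have $\ell_M(0)=k$ and $\ell_M(0)-\ell_M(W)\le2\sum_s|\langle R_s(M),M\rangle|$. Apply Lemma B.1 for each seed and average. ∎

*Proof of Corollary 2.* Fix $G$ and put $D(H):=R(G+H)-R(G)$. The bias condition at $G+H$, with noise $\pm H$, gives $\|\frac12D(2H)-D(H)\|\le\Lambda\|H\|_F$. Iterate $q$ times and use $\|D(2^qH)\|\le2\|G\|+2^q\|H\|$ to obtain

$$\|D(H)\|\le(1+q\Lambda)\|H\|_F+2^{1-q}\|G\|.$$

In particular, $R$ is continuous. Taking $\delta=\sqrt{k/n}$ and $q=\lceil\log_2(1/\delta)\rceil$ gives $\Lambda_\delta(R)\le4+q\Lambda$. Lemma B.1 then yields $\rho k\lesssim r\sqrt{k/n}\,\Lambda\log(2n/k)$. ∎

## Appendix C. Many Scales: The Lower Bound in Theorem 4.1

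The argument has three steps. Lemma C.1 is a Poincaré inequality weighted by rank. Lemma C.2 shows that an update can substantially outperform row copying at a given scale only if it has singular values of a matching size. Since an update has at most $r$ nonzero singular values, the costs of different scales then add up.

In both lemmas, $4r\le h\le n/2$, the frames $U,V$ are independent and uniform on $\mathrm{St}(n,h)$, and $Z:=UV^\top$. Let $\mathcal Z$ be the set of possible values of $Z$.

**Lemma C.1 (Rank-weighted Poincaré inequality).** *Let $T:\mathcal Z\to\mathbb R^{n\times n}$ be Lipschitz, with local Lipschitz constant $L(Z)$ and $\operatorname{rank}T(Z)\le h/2$. Then*

$$\mathbb E\|T(Z)U\|_F^2+\mathbb E\|T(Z)V\|_F^2\lesssim\frac hn\,\mathbb E\Big[\operatorname{rank}T(Z)\,\big(L(Z)+\|T(Z)\|\big)^2\Big].$$

*Proof.* We treat $V$; the proof for $U$ is identical. Put $F:=(V^\top T^\top TV)^{1/2}$. This is a symmetric $h\times h$ matrix with $\|F\|_F=\|TV\|_F$ and $\operatorname{rank}F\le\operatorname{rank}T$.

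For $O\in O(h)$, the substitution $(U,V)\mapsto(UO,VO)$ preserves the measure and $Z$, and it conjugates $F$. Hence $\mathbb EF$ is a multiple of $I$. Since $\operatorname{rank}F\le h/2$,

$$\|F-\mathbb EF\|_F^2\ge\|F\|_F^2-(\operatorname{tr}F)^2/h\ge\tfrac12\|F\|_F^2.$$

Apply (F2) to each entry of $F$. The squared Hilbert–Schmidt norm of a linear map is at most its rank times its squared operator norm, so

$$\mathbb E\|F\|_F^2\lesssim\frac1n\,\mathbb E\big[\operatorname{rank}(dF)\,\|dF\|^2\big].$$

By (F1), $\|dF\|\lesssim L+\|T\|$.

The symmetric $h\times h$ matrices of rank exactly $q$ form a manifold of dimension at most $hq$. Almost everywhere on $\{\operatorname{rank}F=q\}$, the range of $dF$ is tangent to this manifold. To see this, compose $F$ with local defining equations, and use that the gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\operatorname{rank}(dF)\le h\operatorname{rank}T$ almost everywhere, which proves the claim. ∎

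Put $\psi(t):=\min\{t,1/t\}$, with $\psi(0):=0$.

**Lemma C.2 (Progress at one scale).** *Let $R:\mathcal Z\to\mathbb R^{n\times n}$ be $\lambda$-Lipschitz with $\operatorname{rank}R\le r$, and put $\tau:=\lambda\sqrt{h/n}$. Then*

$$\mathbb E|\langle R(Z)-R(-Z),Z\rangle|\lesssim\frac{\lambda rh}n+\tau\,\mathbb E\sum_{i=1}^r\psi\Big(\frac{\sigma_i(R(Z))}\tau\Big).$$

No bound on the size of $R$ is assumed. In our application, $R$ may be dominated by much larger scales.

*Proof.* By scaling, take $\lambda=1$. Put $\phi_\sharp:=\sum_{l\le0}\phi_l$ and $\chi_\sharp:=\sum_{l\le1}\eta_l$. Both are $O(1)$-Lipschitz, and $\chi_\sharp=1$ on the support of $\phi_\sharp$. Decompose

$$R=\phi_\sharp(R)+\sum_{l\ge1}\phi_l(R).$$

*Small singular values.* Fix $l\ge1$, and let $r_l$ count the singular values of $R=R(Z)$ in $(2^{-l-2},2^{-l+2})$. Since $\phi_l(R)=\chi_l[R]\,\phi_l(R)\,\chi_l[R^\top]$,

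$$|\langle\phi_l(R),Z\rangle|\le2^{1-l}\,\|\chi_l[R]U\|_F\,\|\chi_l[R^\top]V\|_F.$$

The matrices $\chi_l[R]$ and $\chi_l[R^\top]$ have rank $r_l$, spectral norm at most $1$, and Lipschitz constant $O(2^l)$. Each squared Frobenius norm above is therefore at most $r_l$. By Lemma C.1, it also has mean $O(\tau^24^l\,\mathbb Er_l)$. Hence

$$\mathbb E|\langle\phi_l(R),Z\rangle|\lesssim2^{-l}\min\{1,\tau^24^l\}\,\mathbb Er_l=\tau\,\psi(2^{-l}/\tau)\,\mathbb Er_l.$$

Each singular value is counted for at most four values of $l$, and for these it is within a factor $4$ of $2^{-l}$. Summing over $l$ gives the second term of the lemma. The bands of $R(-Z)$ contribute the same amount, because $Z$ and $-Z$ have the same law.

*Large singular values.* Put

$$D:=\phi_\sharp(R(Z))-\phi_\sharp(R(-Z)),\qquad P:=\chi_\sharp[R(Z)],\qquad P':=\chi_\sharp[R(-Z)^\top].$$

The map $D$ is odd and $O(1)$-Lipschitz. By (F2), for unit vectors $y,z$, the variable $y^\top Dz$ is centered and subgaussian with variance proxy $O(1/n)$. A union bound over $9^{2n}$ pairs from $1/4$-nets gives $\mathbb E\|D\|^2\lesssim1$.

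The matrix $I-P$ annihilates the first term of $D$ from the left, and $I-P'$ annihilates the second from the right. So $(I-P)D(I-P')=0$, that is, $D=PD+(I-P)DP'$. It follows that

$$\langle D,Z\rangle=\langle PU,DV\rangle+\langle D^\top(I-P)U,P'V\rangle.$$

Each of $P$, $P'$, $D$ and $D^\top(I-P)$ has rank at most $2r\le h/2$. Each has spectral norm and local Lipschitz constant $O(1+\|D\|)$. Lemma C.1 and Cauchy–Schwarz now give $\mathbb E|\langle D,Z\rangle|\lesssim rh/n$. ∎

*Proof of the lower bound.* Consider a $\Lambda$-stable scheme with $S$ restarts that meets the accuracy requirement. Put

$$p:=\big\lfloor\min\{\log_4(1/\varepsilon)-1,\ k/(4r)\}\big\rfloor.$$

If $p<2$, then $J=O(1)$. The left side of Theorem 4.2 is at least $3/8$, so $S\gtrsim\sqrt{nk}/(\Lambda r)$, as required.

Otherwise $p\asymp J$, and $h:=\lfloor k/p\rfloor$ satisfies $4r\le h\le n/2$. Take independent copies $Z_1,\dots,Z_p$ of $Z$ and define

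$$M:=\sum_{j=1}^p2^{-j}Z_j,\qquad M^{(j)}:=M-2^{1-j}Z_j.$$

These matrices have the same law, rank at most $k$, and Frobenius norm at most $\sqrt h$. For each $j$, the scheme succeeds on both $M$ and $M^{(j)}$ with probability at least $1/2$. Since $\sqrt\varepsilon\le2^{-p-1}$, on that event

$$\langle W(M)-W(M^{(j)}),Z_j\rangle\ge2^{1-j}h-2\sqrt\varepsilon\,h\ge2^{-j}h.$$

Consequently,

$$2^{-j-1}h\le\sum_s\mathbb E|\langle R_s(M)-R_s(M^{(j)}),Z_j\rangle|.$$

Condition on the seed and on all $Z_i$ with $i\ne j$. Apply Lemma C.2 with $\lambda=2^{-j}\Lambda$ and $\tau_j:=2^{-j}\Lambda\sqrt{h/n}$, then multiply by $2^j$:

$$h\lesssim\frac{S\Lambda rh}n+\Lambda\sqrt{\frac hn}\;\sum_{s=1}^S\sum_{i=1}^r\mathbb E\,\psi\Big(\frac{\sigma_i(R_s(M))}{\tau_j}\Big).$$

For every $\sigma\ge0$, two geometric series give $\sum_j\psi(\sigma/\tau_j)\le4$. Summing over $j$ yields

$$ph\lesssim S\Lambda r\Big(\frac{ph}n+\sqrt{\frac hn}\Big).$$

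Therefore $S\Lambda r\gtrsim\min\{n,p\sqrt{nh}\}\asymp\min\{n,\sqrt{nkJ}\}$. ∎

## Appendix D. Analysis of Algorithm 1: The Upper Bound in Theorem 4.1

We check stability first and accuracy afterwards. The constants are chosen in the order $K,\alpha,C_1,C_2$, with $\alpha\ge84$. None of these choices depends on the implied constants in Lemmas D.1 and D.2.

By (F1), $M_j$ is $3$-Lipschitz, while $\Pi_j$ and $x_j$ are $O(2^j)$-Lipschitz. Also,

$$\|M_j\|\le\min\{2^{1-j},\|M\|\},\qquad \operatorname{rank}M_j\le\|\Pi_j\|_F^2.$$

If $\operatorname{rank}M\le k$, then $x_j=\|\Pi_j\|_F$ and $\sum_jx_j^2\le3k$.

Write $m_j:=rd_j$. Whenever $\beta_j>0$, we have $x_j>\xi/2$, and so

$$\tfrac12\alpha\mu x_j\le m_j\le\alpha\mu x_j\le\alpha n,\qquad d_j\ge\alpha/7\ge12,\qquad m_j\ge\alpha\sqrt k/7. \tag{6}$$

**Lemma D.1 (Light updates).** *Each $L_b$ has rank at most $r$, satisfies $\|L_b\|\le\|M\|$, and is $O(1)$-Lipschitz. If $\operatorname{rank}M\le k$, then $\sum_bL_b=\sum_j(1-\beta_j)M_j$.*

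*Proof.* Write $L_b=\sum_j\gamma_jM_j$ with $\gamma_j\in[0,1]$. The norm bound follows at once. The identity holds because $0\le t_j\le9k/r$ and the hat functions sum to one.

If $\gamma_j>0$, then $x_j<\xi$, and so $\operatorname{rank}M_j\le\xi^2(t_{j+1}-t_j)$. The corresponding intervals $(t_j,t_{j+1})$ are disjoint and lie in $(b-1,b+2)$. Hence $\operatorname{rank}L_b\le3\xi^2=r$.

For the Lipschitz bound, mark quantities at $M'$ by primes, and put $e_i:=2^{-i}|x_i-x_i'|$. The curve $\sigma\mapsto(2^{-i}\chi_i(\sigma))_i$ is $O(1)$-Lipschitz into $\ell_2$. Mirsky's inequality for singular values therefore gives $\sum_ie_i^2\lesssim\|M-M'\|_F^2$. The definitions of $\beta_j$ and $t_j$ give

$$\xi2^{-j}|\gamma_j-\gamma_j'|\le2\sum_{i\le j}2^{i-j}e_i. \tag{7}$$

Put $f:=\sum_j\min\{\gamma_j,\gamma_j'\}\phi_j$, which is $6$-Lipschitz. Then $L_b-f(M)=\sum_j(\gamma_j-\gamma_j')_+M_j$. Every band in this sum has $\|M_j\|_F\le2^{1-j}\xi$, and each singular value lies in at most two bands. By (7) and Young's convolution inequality,

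$$\|L_b-f(M)\|_F^2\le8\sum_j\xi^24^{-j}|\gamma_j-\gamma_j'|^2\lesssim\|M-M'\|_F^2.$$

The same bound holds for $L_b'-f(M')$, and (F1) bounds $f(M)-f(M')$. ∎

**Lemma D.2 (Heavy updates).** *For every seed, each $R_s$ has rank at most $r$, satisfies $\|R_s\|\lesssim\|M\|$, and is $O(\Lambda)$-Lipschitz.*

*Proof.* If the algorithm stops in Step 2, all $R_s$ are zero. Otherwise write $R_s=\sum_jR_{s,j}$. Here $R_{s,j}$ is given by Step 5 on the open set $\{\beta_j>0,\ T_j<s<T_{j+1}\}$ and is zero elsewhere. It is continuous, because $\beta_j$ or the window weight vanishes on the boundary. At most one term is nonzero at each $M$, so a difference $R_s(M)-R_s(M')$ involves at most two terms. It thus suffices to treat one $j$, and we drop this index except in $M_j$.

Put $a:=Kx/\sqrt n$, $A_s:=\operatorname{clip}_a(\Pi Q_s)$ and $\theta:=\sqrt{x/\mu}\le1$. By (6), $\|B_s\|\le Kx/\sqrt m\lesssim\theta$. Since $B_s$ has $r$ columns and $\|g[B]\|\le32$, the rank and norm bounds follow.

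Now move $M$ along a line at unit Frobenius speed, and use dots for derivatives, which exist almost everywhere. We have

$$\|\dot\Pi\|_F,\ |\dot x|\lesssim2^j,\qquad |\dot\beta|\lesssim2^j/\sqrt r,\qquad |\dot T|,\ |\dot d|\lesssim2^j\mu/r.$$

The bound on $\dot T$ uses $\sum_{i<j}2^i=2^j$. By (6), the scalar multiplying $A_u$ in $B_u$ has derivative $O(2^j\sqrt{n/m}/x)$ for every index $u$ in the window.

The closed window contains at most $2d$ indices. By (F1), $\|\dot A_u\|_F\le\|\dot\Pi Q_u\|_F+\sqrt r\,|\dot a|$. Summing over the window and using the norm bound in Step 2,

$$\sum_u\|\dot A_u\|_F^2\lesssim4^j(1+m/n)\lesssim4^j,\qquad \sum_u\|A_u\|_F^2\le2ma^2\lesssim x^2.$$

Together these give $\|\dot B\|_F\lesssim2^j\sqrt{n/m}$. The function $g$ is bounded and Lipschitz, so (F1) and the product rule yield

$$\|\dot R_{s,j}\|_F\lesssim|\dot\beta|\sqrt r\,2^{-j}+\|\dot B\|_F\,\theta\,2^{-j}+\|\dot M_j\|_F\lesssim1+\theta\sqrt{n/m}\lesssim1+\frac{\sqrt n}\mu\le2\Lambda.\qquad∎$$

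**Lemma D.3 (All windows succeed).** *There are absolute constants $K,\alpha$ such that, for each $M$ of rank at most $k$, the following holds with probability at least $7/8$. Every band in Step 4 satisfies*

$$H_j\succeq I/32,\qquad \sum_sB_{j,s}B_{j,s}^\top\preceq3I.$$

*Proof.* Fix a band and drop its index. For a set $\mathcal J$ of indices, put

$$\hat\Sigma_{\mathcal J}:=\frac n{r|\mathcal J|}\sum_{s\in\mathcal J}\Pi Q_sQ_s^\top\Pi.$$

This is a sample covariance for $\Sigma=\Pi^2$, whose trace is $x^2$. Let $\mathcal I$ be the set of integers in the middle third of the window, where $w=1$. Its size satisfies $q\ge d/4$.

Choose an absolute $\zeta\in(0,1/2)$ such that a set of size $q$ has at most $e^{c_0q/4}$ subsets of size at most $\zeta q$. By (6), $m\ge\alpha x^2/2$, and also $x^2\ge1/12$. For large $\alpha$, (F5) therefore applies to every $\mathcal J\subseteq\mathcal I$ with $|\mathcal J|\ge(1-\zeta)q$, and to the whole window. Except with probability $2e^{-c_0rq/4}$, all these sets satisfy $\|\hat\Sigma_{\mathcal J}-\Pi^2\|\le1/4$.

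Since $x^2\ge r/12$, (F4) shows that for $K>5$ each block is altered by clipping with probability at most $p_0:=e^{-(K-5)^2r/24}$. These events are independent. More than $\zeta q$ blocks of $\mathcal I$ are altered with probability at most $2^qp_0^{\zeta q}$, which is at most $e^{-rq}$ for a large absolute $K$.

Outside these events, let $\mathcal J$ be the set of unaltered blocks of $\mathcal I$. Then $r|\mathcal J|\ge m/8$, so

$$H\succeq(I-\Pi)^2+\tfrac18\hat\Sigma_{\mathcal J}\succeq\tfrac18\big((I-\Pi)^2+\Pi^2-\tfrac14I\big)\succeq\tfrac1{32}I.$$

Clipping only decreases $\Pi Q_sQ_s^\top\Pi$ in the semidefinite order. The estimate for the whole window thus gives $\sum_sB_sB_s^\top\preceq2\cdot\frac54I\preceq3I$.

There are at most $4k$ bands with $x_j>0$. Each has $rq\ge\alpha\sqrt k/28$ by (6). The total failure probability is at most $12k\,e^{-c\alpha\sqrt k}$ for an absolute $c>0$, and this is at most $1/8$ for large $\alpha$. ∎

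*Proof of the upper bound.* Row copying gives $S^\star\lesssim n/r$, so we may assume $\mu\sqrt{kJ}\le n$. The matrix in Step 2 then has $O(n)$ columns. For a large absolute $C_2$, the algorithm stops there with probability at most $1/8$.

Fix $M\ne0$ of rank at most $k$; the case $M=0$ is trivial. With probability at least $3/4$, the algorithm passes Step 2 and the conclusion of Lemma D.3 holds. By (4) and Lemma D.1, every band with $T_{j+1}\le S_0$ is then recovered exactly. Any other band leaves an error of Frobenius norm at most $(1+32\cdot3)\|M_j\|_F\le194\cdot2^{-j}\sqrt k$.

Suppose first that $J=k/r$. Then

$$\sum_jd_j\le\frac{\alpha\mu}r\cdot\frac4\xi\sum_jx_j^2\lesssim\frac{\mu\sqrt{kJ}}r.$$

For large $C_1$, all windows are completed and $W=M$.

Suppose next that $J=\log(1/\varepsilon)$. Let $j_0$ be the least integer with $2^{-j_0}\le\|M\|_F/\sqrt k$, and put $j_1:=j_0+\lceil\log_2(1/\varepsilon)\rceil+9$. Use $x_j\le2^{j+2}\|M\|_F$ for $j<j_0$, and Cauchy–Schwarz for $j_0\le j<j_1$. This gives

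$$\sum_{j<j_1}x_j\le8\sqrt k+\sqrt{3k(j_1-j_0)}\lesssim\sqrt{kJ}.$$

For large $C_1$, we get $T_{j_1}\le S_0$, and therefore

$$\|W-M\|_F\le388\cdot2^{-j_1}\sqrt k\le\sqrt\varepsilon\,\|M\|_F.$$

Since $\mu\ge\sqrt k$ and $J\ge\log2$, the number of updates is

$$O(k/r)+S_0\lesssim\frac{\mu\sqrt{kJ}}r=\frac{\sqrt{nkJ}}{\Lambda r}.$$

By Lemmas D.1 and D.2, the scheme is $C\Lambda$-stable for an absolute integer $C$. Splitting each update into $C$ equal parts makes it $\Lambda$-stable and multiplies the count by $C$. ∎
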